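# Pendent Pairs and Flat Pairs in Digraphs

Claude

*Autonomous unpublished manuscript*

**Abstract:** Every edge-weighted graph has a pendent pair and a flat pair of vertices, and both can be found without computing a flow. In this paper, we determine how much of this remains true for digraphs with arbitrary nonnegative arc weights, where the pairs must be ordered. We prove that every loopless digraph with positive out-degrees has vertices $u\neq v$ such that the maximum flow from $u$ to $v$ exceeds two thirds of the out-degree of $u$. It also has a possibly different pair such that the out-degree of every set containing $u$ but not $v$ exceeds two thirds of the smallest out-degree of a vertex in the set. The constant $2/3$ is best possible in both statements, and each pair can be found in $O(n^2)$ time for a digraph with $n$ vertices. In particular, every loopless multidigraph with minimum out-degree $k\ge 1$ has two vertices joined by $\lfloor 2k/3\rfloor+1$ arc-disjoint directed paths, and this number is tight for every $k$.

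## 1 Introduction

Let $\Re_+$ denote the set of nonnegative reals, and let $V$ be a finite set with $n=|V|\ge 2$. We may write a singleton $\{v\}$ as $v$, and $X\cup\{v\}$ as $X+v$. A *digraph* $D=(V,w)$ is given by a weight function $w:V\times V\to\Re_+$ with $w(x,x)=0$ for all $x$. For disjoint subsets $A$ and $B$, let $w(A,B)$ be the total weight of the arcs from $A$ to $B$. We put $d^+(X)=w(X,V-X)$ and $d^-(X)=w(V-X,X)$, and write $d(x)$ for the out-degree $d^+(x)$ of a vertex. For distinct vertices $u$ and $v$, a *$(u,v)$-cut* is a set $X$ with $u\in X\subseteq V-v$. The minimum of $d^+$ over all $(u,v)$-cuts is denoted by $\lambda(u,v)$, and equals the value of a maximum flow from $u$ to $v$.

Undirected graphs correspond to symmetric $w$, and they always contain two kinds of special pairs. The first is a *pendent pair*, for which $\lambda(u,v)=\min\{d(u),d(v)\}$. Its existence follows from the theorem of Gomory and Hu [2]; see also Mader [5]. Nagamochi and Ibaraki [9] found such a pair by a maximum adjacency ordering, and Queyranne [10] extended their method to symmetric submodular functions.

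The second is a *flat pair*, for which every set $X$ separating $u$ and $v$ satisfies $d^+(X)\ge\min_{x\in X}d(x)$. Nagamochi [8] introduced this notion, proved that a minimum degree ordering ends with a flat pair, and used it to compute all extreme subsets. Iwata and Konno [3] recently derived both ordering theorems from a single inequality. All these arguments rely on symmetry, and digraphs appear in [8] only to illustrate that extreme subsets need not be laminar without it.

In this paper, we ask whether such pairs exist in digraphs. For $\alpha>0$, we call an ordered pair $(u,v)$ *$\alpha$-pendent* if
$$d^+(X)\ge\alpha\, d(u)\quad\text{for all $(u,v)$-cuts } X, \tag{1}$$
and *$\alpha$-flat* if
$$d^+(X)\ge\alpha\min_{x\in X}d(x)\quad\text{for all $(u,v)$-cuts } X. \tag{2}$$
An Eulerian digraph has both kinds of pairs with $\alpha=1$, because its cut function is symmetric. The question is which $\alpha$, if any, works for all digraphs.

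The closest earlier result is due to Mader [7]. He proved that a *simple* digraph with minimum out-degree $k$ has a pair with $\lambda(u,v)\ge k-1$. Lochet [4] proved that a sufficiently large minimum out-degree forces a sequence of vertices with many arc-disjoint paths between consecutive ones, assuming that the arc multiplicities are bounded. Building on Mader's work, DeVos, McDonald, Mohar and Scheide [1] showed that large out-degrees do not force high connectivity in both directions. The two positive results restrict the arc weights and compare connectivity with the minimum out-degree of the whole digraph. We know of no earlier answer for arbitrary weights.

We prove that the answer is $\alpha=2/3$ for both (1) and (2). Thus Mader's theorem does not extend to parallel arcs, and the exact bound for multidigraphs is $\lfloor 2k/3\rfloor+1$. For simple digraphs with $k\ge 7$, his bound is of course larger than this.

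Like a minimum degree ordering, our algorithm removes vertices one after another. It selects a vertex whose in-degree is at most its out-degree, and reroutes the entering arcs along the leaving arcs. This is the classical splitting-off operation (see [6]). Splitting off gets stuck when it would create a loop, and at that point it guarantees only an arc carrying half of the out-degree of one of its ends. To go further, we treat two strongly tied vertices as one unit, and we introduce two additional reductions under which a vertex may inherit its roles as a source and as a sink from different vertices.

The paper is organized as follows. Section 2 gives the extremal examples and states the main theorem. Section 3 develops the three reductions. Section 4 combines them into an algorithm and derives some consequences. Section 5 makes concluding remarks.

## 2 Preliminaries

If $d(u)=0$, then every pair $(u,v)$ satisfies (1) and (2) trivially. We therefore consider *sink-free* digraphs, in which $d(x)>0$ for all $x\in V$. We first see what cannot be expected of them.

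**Lemma 1** *Let $k\ge 1$ be an integer and $c=\lfloor 2k/3\rfloor+1$.*

(i) *There is a strongly connected digraph with integer weights in which every out-degree is $k$ and $\lambda(u,v)\le c$ for all $u\ne v$.*

(ii) *There is a digraph with integer weights in which all in-degrees and out-degrees are at least $k$ and $\lambda(u,v)\le c$ for all $u\neq v$.*

(iii) *There is a digraph in which every out-degree is $k$ and $\min\{\lambda(u,v),\lambda(v,u)\}\le 1$ for all $u\ne v$.*

PROOF: (i) Note that $1\le c\le k$ and $3c\ge 2k+1$. Let $D_k$ have vertices $r$ and $a_i,b_i$ $(1\le i\le k)$, with
$$w(r,a_i)=1,\quad w(a_i,b_i)=c,\quad w(b_i,a_i)=c-1,\quad w(a_i,r)=k-c,\quad w(b_i,r)=k-c+1,$$
and all other weights zero. It is strongly connected, and all out-degrees are $k$. Every vertex $v\ne r$ has in-degree $c$, so that $\lambda(u,v)\le c$. For $u\in\{a_i,b_i\}$, we have $\lambda(u,r)\le d^+(\{a_i,b_i\})=2k-2c+1\le c$.

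(ii) For each vertex $x$ of $D_k$ and each $i\in\{1,\dots,k\}$, take a copy $D_{x,i}$ of $D_k$ and a copy $R_{x,i}$ of its reverse. For all $x,i,y,j$, add an arc of weight 1 from vertex $y$ of $R_{x,i}$ to vertex $x$ of $D_{y,j}$. Each vertex of a reversed copy gains $k$ leaving arcs, and each vertex of an ordinary copy gains $k$ entering arcs. A directed path uses at most one new arc. Hence $\lambda$ is unchanged inside each copy, and is at most 1 between different copies.

(iii) Take vertices $r,z_1,\dots,z_k$ with $w(r,z_i)=1$ and $w(z_i,r)=k$. Of any two vertices, at least one has in-degree 1. ∎

By (i), neither (1) nor (2) can be guaranteed for any $\alpha>2/3$. By (ii), it does not help to replace $d(u)$ in (1) with $\min\{d(u),d^-(v)\}$. By (iii), the pairs have to be ordered. Our main result matches these bounds.

**Theorem 2** *Let $D=(V,w)$ be a sink-free digraph with $n$ vertices.*

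(i) *There is a pair $(u,v)$ with $\lambda(u,v)>\frac23 d(u)$.*

(ii) *There is a pair $(u,v)$ such that every $(u,v)$-cut $X$ satisfies*
$$\sum_{x\in X}\frac{w(x,V-X)}{d(x)}>\frac23, \tag{3}$$
*and hence $d^+(X)>\frac23\min_{x\in X}d(x)$.*

*Each of these pairs can be found in $O(n^2)$ time.* ∎

Here time is measured in arithmetic operations and comparisons.

Inequality (3) is a statement about the transition probabilities of the random walk on $D$. Its constant cannot be improved even for undirected graphs, although they have flat pairs. To see this, take $N$ triangles $ra_ib_i$ sharing the vertex $r$, with weight 2 on the edges $a_ib_i$ and weight 1 on the others. The left side of (3) is $\frac23+\frac1{2N}$ for $X=V-a_i$ and for $X=V-b_i$, and is $\frac23$ for $X=\{a_i,b_i\}$.

## 3 Low Blocks and Reductions

Throughout this section, $D=(V,w)$ is sink-free and $n\ge3$. We call a pair $(u,v)$ *good* if $\lambda(u,v)>\frac23d(u)$. For disjoint subsets $A$ and $B$, let
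$$s(A,B)=w(A,B)+w(B,A).$$

**Lemma 3** *Let $A$ and $B$ be disjoint subsets of $V$, and let $Y\subseteq V$.*

(i) *If $s(A,B)\ge d^+(A)$, $B\subseteq Y$ and $A\cap Y=\emptyset$, then $d^+(Y\cup A)\le d^+(Y)$.*

(ii) *If $s(A,B)\ge d^-(A)$, $A\subseteq Y$ and $B\cap Y=\emptyset$, then $d^+(Y-A)\le d^+(Y)$.*

PROOF: In (i), we have
$$d^+(Y\cup A)-d^+(Y)=w(A,V-Y-A)-w(Y,A)\le d^+(A)-w(A,B)-w(B,A)\le0.$$
In (ii), we have
$$d^+(Y-A)-d^+(Y)=w(Y-A,A)-w(A,V-Y)\le d^-(A)-w(B,A)-w(A,B)\le 0.\qquad∎$$

A set $\{a,b\}$ of two vertices is called a *couple* if $s(a,b)>\max\{d(a),d(b)\}$. A *block* is a singleton or a couple. A block $Z$ is called *low* if $d^-(Z)\le d^+(Z)$. A vertex $x\notin Z$ is called a *partner* of $Z$ if $s(Z,x)>d^+(Z)$.

**Lemma 4** *Let $Z$ be a block and $Y\subseteq V$.*

(i) *If $Y\cap Z\neq\emptyset$, then $d^+(Y\cup Z)\le d^+(Y)$.*

(ii) *If $Z$ is low, then it has at most one partner.*

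(iii) *Let $Z$ be low with partner $x$. If $x\in Y$, then $d^+(Y\cup Z)\le d^+(Y)$. If $x\notin Y$, then $d^+(Y-Z)\le d^+(Y)$.*

PROOF: (i) There is nothing to prove unless $Z$ is a couple with exactly one vertex in $Y$. In that case, apply Lemma 3(i) to its two vertices.

(ii) This follows from $\sum_{x\notin Z}s(Z,x)=d^+(Z)+d^-(Z)\le 2d^+(Z)$.

(iii) By (i), we may assume that $Y$ contains $Z$ or is disjoint from $Z$. Since $s(Z,x)>d^+(Z)\ge d^-(Z)$, Lemma 3 applies with $A=Z$ and $B=\{x\}$. ∎

The constant $2/3$ comes from the next lemma.

**Lemma 5** *Let $Z$ be a couple with a partner $x$, and let $z$ be a vertex of smaller out-degree in $Z$. If $w(Z,x)>\frac23d(z)$, then $(z,x)$ is good. Otherwise the vertices of $Z$ can be named $a$ and $b$ so that*
$$w(a,b)+w(x,b)>\tfrac23 d(a). \tag{18}$$

PROOF: Every $(z,x)$-cut $Y$ satisfies $d^+(Y)\ge d^+(Y\cup Z)\ge w(Z,x)$ by Lemma 4(i). This proves the first claim.

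Now let $Z=\{a,b\}$, and assume $w(Z,x)\le\frac23d(z)\le\frac13(d(a)+d(b))$. Since $x$ is a partner, we have $w(x,Z)-d^+(Z)>-w(Z,x)$. Hence
$$\begin{aligned}
\bigl(w(a,b)+w(x,b)\bigr)+\bigl(w(b,a)+w(x,a)\bigr)&=d(a)+d(b)-d^+(Z)+w(x,Z)\\
&>d(a)+d(b)-w(Z,x)\\
&\ge\tfrac23\bigl(d(a)+d(b)\bigr).
\end{aligned}$$
Therefore (18) holds for at least one of the two namings. ∎

A *reduction* of $D$ is a digraph $D'=(V',w')$ with $\emptyset\ne V'\subsetneq V$ such that

- every vertex of $V'$ has the same out-degree in $D'$ as in $D$; and
- each pair $(u,v)$ of $D'$ is assigned a pair $(u,v')$ of $D$, called its *lift*, which is good in $D$ whenever $(u,v)$ is good in $D'$.

A reduction is sink-free and has no loops, so it has at least two vertices. We write $d'$ and $\lambda'$ for the functions $d^+$ and $\lambda$ of $D'$. Note that $\lambda'(u,v)\le\lambda(u,v')$ suffices for $(u,v')$ to be a lift of $(u,v)$.

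The first reduction is splitting off. It uses the following standard fact on transportation problems.

**Lemma 6** *Let $p_1,\dots,p_m,q_1,\dots,q_m\in\Re_+$ and $L=\sum_iq_i$. Assume that $\sum_ip_i\le L$ and $p_i+q_i\le L$ for all $i$. Then there is a nonnegative $m\times m$ matrix $g$ with zero diagonal such that row $i$ sums to $p_i$ and column $j$ sums to at most $q_j$. Such a matrix with $O(m)$ nonzero entries can be found in $O(m)$ time.*

PROOF: See Appendix. ∎

**Lemma 7** *If a low block $Z$ has no partner, then $D$ has a reduction on $V-Z$.*

PROOF: For $y\in V-Z$, put $p_y=w(y,Z)$ and $q_y=w(Z,y)$. The assumptions of Lemma 6 hold with $L=d^+(Z)$, because $Z$ is low and has no partner. Let $w'=w+g$ on $V-Z$. This preserves the out-degrees and creates no loop.

We show that $\lambda'(u,v)\le\lambda(u,v)$ for all $u,v\notin Z$, so that each pair is its own lift. Let $Y$ be a minimum $(u,v)$-cut of $D$. By Lemma 4(i), we may assume that $Z\subseteq Y$ or $Z\cap Y=\emptyset$. The added weight that leaves $Y-Z$ is at most $w(Z,V-Y)$ in the first case, and at most $w(Y,Z)$ in the second. In each case, this amount was counted in $d^+(Y)$ and has been deleted. Hence $d'(Y-Z)\le d^+(Y)$. ∎

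If the partner of a low block has a sufficiently large out-degree, then we keep the block and delete the partner.

**Lemma 8** *Let $Z$ be a low block with partner $x$ such that $s(Z,x)\le d(x)$. Assume that $Z=\{b\}$, or that $Z=\{a,b\}$ satisfies (18). Then $D$ has a reduction on $V-x$.*

PROOF: Let $U=V-Z-x$. Since $w(x,U)=d(x)-w(x,Z)\ge w(Z,x)$, we can greedily choose $g:Z\times U\to\Re_+$ such that
$$\sum_{y\in U}g(z,y)=w(z,x)\quad(z\in Z),\qquad\sum_{z\in Z}g(z,y)\le w(x,y)\quad(y\in U).$$
We obtain $D'$ by deleting $x$, adding $g(z,y)$ to $w(z,y)$, and adding $w(y,x)$ to $w(y,b)$, for all $z\in Z$ and $y\in U$. This preserves the out-degrees and creates no loop. We claim that
$$d'(Y-x)\le d^+(Y)\quad\text{if $x\notin Y$ or $\{x,b\}\subseteq Y$}. \tag{19}$$
If $x\notin Y$, then all added weight with tail in $Y$ replaces weight on arcs from $Y$ to $x$, which was already counted in $d^+(Y)$. If $\{x,b\}\subseteq Y$, then the only added weight leaving $Y$ comes from $g$. It amounts to at most $w(x,V-Y)$, which has been deleted. This proves (19).

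We now define the lift of a pair $(u,v)$ of $D'$.

Case-1. $v\notin Z$: Let $Y$ be a minimum $(u,v)$-cut of $D$. If $x\in Y$, we may assume $Z\subseteq Y$ by Lemma 4(iii). Then (19) gives $\lambda'(u,v)\le\lambda(u,v)$, and the lift is $(u,v)$.

Case-2. $v\in Z$ and $u\notin Z$: Let $Y$ be a minimum $(u,x)$-cut of $D$. By Lemma 4(iii), we may assume $Y\cap Z=\emptyset$. Then $Y$ is a $(u,v)$-cut of $D'$, and (19) gives $\lambda'(u,v)\le\lambda(u,x)$. The lift is $(u,x)$.

Case-3. $\{u,v\}=Z$: The lift is $(u,v)$. Inequality (19) applies to every $(b,a)$-cut, and to every $(a,b)$-cut that avoids $x$. An $(a,b)$-cut $Y$ that contains $x$ satisfies $d^+(Y)\ge w(a,b)+w(x,b)>\frac23d(a)$ by (18). Hence $(u,v)$ is good in $D$ if it is good in $D'$. ∎

The last reduction shortens a string of three strongly tied vertices. We call a triple $(a,b,x)$ of distinct vertices a *chain* if it is of one of the following types.

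- Type I: $Z=\{a,b\}$ is a low couple with partner $x$, $s(Z,x)>d(x)$, and (18) holds.
- Type II: $a$ and $x$ are low vertices, and both $\{a,b\}$ and $\{x,b\}$ are couples.

In a chain of type II, the vertex $b$ is the partner of both $a$ and $x$.

**Lemma 9** *If $(a,b,x)$ is a chain, then $D$ has a reduction on $V-b$.*

PROOF: Let $T=\{a,b,x\}$. We first show that there are vertices $h\in T$ and $h'\in\{a,b\}$ such that every $Y\subseteq V$ satisfies
$$d^+(Y\cup T)\le d^+(Y)\quad\text{if } Y\cap T\ne\emptyset, \tag{20}$$
$$d^+(Y-T)\le d^+(Y)\quad\text{if } h\notin Y, \tag{21}$$
$$d^+(Y-\{a,b\})\le d^+(Y)\quad\text{if } h'\notin Y. \tag{22}$$

For type II, we obtain (20) by applying Lemma 4(i) to the two couples in turn. Lemma 4(iii) gives (21) and (22) with $h=h'=b$.

For type I, let $Y$ meet $T$. We can add $Z$ to $Y$ without increasing $d^+$, by Lemma 4(i) or (iii). We can then add $x$ by Lemma 3(i), since $s(x,Z)>d(x)$. This proves (20). Lemma 4(iii) gives (21) with $h=x$. Finally, since $Z$ is a low couple,
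$$d^-(a)+d^-(b)=d^-(Z)+s(a,b)\le d^+(Z)+s(a,b)=d(a)+d(b)<2s(a,b).$$
Thus some $z\in Z$ has $d^-(z)<s(a,b)$. If $h'$ is the other vertex of $Z$, then (22) follows from Lemma 3(ii).

We obtain $D'$ by deleting $b$, adding $w(a,b)$ to $w(a,x)$, and adding $w(y,b)$ to $w(y,a)$ for all $y\notin\{a,b\}$. This preserves the out-degrees and creates no loop. Every redirected arc had head $b$, and its new head lies in $T$. Hence
$$d'(Y-b)\le d^+(Y)\quad\text{if $b\notin Y$ or $T\subseteq Y$}. \tag{23}$$

We now define the lift of a pair $(u,v)$ of $D'$.

Case-1. $v\notin T$: By (20), some minimum $(u,v)$-cut of $D$ contains $T$ or is disjoint from $T$. Then (23) gives $\lambda'(u,v)\le\lambda(u,v)$, and the lift is $(u,v)$.

Case-2. $v\in T$ and $u\notin T$: By (21), some minimum $(u,h)$-cut of $D$ is disjoint from $T$. Then (23) gives $\lambda'(u,v)\le\lambda(u,h)$, and the lift is $(u,h)$.

Case-3. $(u,v)=(x,a)$: By (22), some minimum $(x,h')$-cut of $D$ avoids both $a$ and $b$. Then (23) gives $\lambda'(x,a)\le\lambda(x,h')$, and the lift is $(x,h')$.

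Case-4. $(u,v)=(a,x)$: The lift is $(a,b)$. Assume that $(a,x)$ is good in $D'$, and let $Y$ be any $(a,b)$-cut of $D$. If $x\notin Y$, then $d^+(Y)\ge\lambda'(a,x)>\frac23d(a)$ by (23). Suppose $x\in Y$. For type I, we have $d^+(Y)\ge w(a,b)+w(x,b)>\frac23d(a)$ by (18). For type II, Lemma 4(iii) gives $d^+(Y)\ge d^+(Y-x)$, and the previous bound applies to $Y-x$. Hence $(a,b)$ is good in $D$. ∎

## 4 Computing Pendent Pairs and Flat Pairs

This section proves Theorem 2. We first show that one of the configurations treated in Section 3 is always present.

**Lemma 10** *Every sink-free digraph with $n\ge3$ contains a low vertex that belongs to no couple, a chain of type II, or a low couple.*

PROOF: Let $\beta(y)=d^-(y)-d(y)$ for $y\in V$. Then $d^-(X)-d^+(X)=\sum_{y\in X}\beta(y)$ for all $X\subseteq V$. In particular, $\sum_{y\in V}\beta(y)=0$, and so a low vertex exists.

Assume that the first two configurations are absent. Then each low vertex $z$ forms a couple with its partner $\pi(z)$, and $\pi$ is injective. If some $\pi(z)$ is low, then $\{z,\pi(z)\}$ is a low couple. Otherwise the couples $\{z,\pi(z)\}$ are pairwise disjoint, and every vertex outside them has $\beta>0$. Since $\beta$ sums to zero, one of these couples is low. ∎

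The algorithm applies reductions until a good pair is evident, and then lifts this pair back to the input.

**Algorithm** GoodPair
Input: A sink-free digraph $D=(V,w)$.
Output: A pair $(u,v)$ with $\lambda(u,v)>\frac23d(u)$.

```
 1  if |V| = 2 then return either ordered pair of V;
 2  Find one of the three configurations in Lemma 10;
 3  if it is a chain of type II then reduce D to D' by Lemma 9
 4  else                          /* it is a low block Z */
 5     if Z has no partner then reduce D to D' by Lemma 7
 6     else
 7        Let x be the partner of Z;
 8        if Z is a couple then
 9           if Lemma 5 gives a good pair (z,x) then return (z,x);
10           Name the vertices of Z so that (18) holds
11        end if;
12        if s(Z,x) <= d(x) then reduce D to D' by Lemma 8
13        else reduce D to D' by Lemma 9   /* chain of type I */
14     end if
15  end if;
16  return the lift of GoodPair(D')
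```

**Proof of Theorem 2** (i) If $|V|=2$, then $\lambda(u,v)=d(u)>0$, and both pairs are good.

Suppose that $Z=\{z\}$ in line 7. Then $s(z,x)>d(z)$, and $z$ belongs to no couple, so that $s(z,x)\le d(x)$. Thus line 13 is reached only when $Z$ is a low couple, and then $(a,b,x)$ is a chain of type I. Consequently, each reduction is applied under the assumptions of its lemma. By induction on $n$, the output is good.

We next consider the running time. We store $w$ as a matrix, together with all in-degrees and out-degrees. For each vertex $z$, we also keep a doubly linked list of the vertices $x$ with $s(z,x)>d(z)$, with pointers from the matrix entries to the list items. This takes $O(n^2)$ time initially.

Since out-degrees never change, all these data can be updated in $O(1)$ time when a matrix entry is changed or deleted. Each reduction changes or deletes $O(n)$ entries, and these are determined in $O(n)$ time. The list of a low vertex has at most one item by Lemma 4(ii). Hence line 2 takes $O(n)$ time by following the proof of Lemma 10, and the partner of a couple is found by one scan of $V$. A lift is computed in $O(1)$ time from the few vertices that define the reduction. There are fewer than $n$ reductions, and the total time is $O(n^2)$.

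(ii) Apply (i) to the weights $\bar w(x,y)=w(x,y)/d(x)$. All out-degrees under $\bar w$ are 1, and the weight leaving $X$ is the left side of (3). This sum is at most $d^+(X)/\min_{x\in X}d(x)$, which gives the second inequality. ∎

We now give three consequences. The first follows from Theorem 2(i), Menger's theorem and Lemma 1, where an integer weight is read as a number of parallel arcs.

**Corollary 11** *Every loopless multidigraph with minimum out-degree at least $k\ge1$ has vertices $u\neq v$ and $\lfloor 2k/3\rfloor+1$ arc-disjoint directed paths from $u$ to $v$. For every $k$, this number is best possible, even if all in-degrees are also at least $k$.* ∎

A maximum adjacency ordering may start at any vertex, and so it can avoid a prescribed vertex as the last one. The same freedom is available for digraphs.

**Corollary 12** *Let $t$ be any vertex of a sink-free digraph $D$. Then a good pair $(u,v)$ with $u\ne t$ can be found in $O(n^2)$ time.*

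PROOF: Take two copies of $D$, identify the two copies of $t$, and find a good pair $(u,v)$ of the resulting digraph. There $t$ has out-degree $2d(t)$ but can send at most $d(t)$ to any vertex. Hence $u\neq t$. If $v$ lies in the same copy as $u$, then $(u,v)$ is good in $D$. Otherwise every path from $u$ to $v$ passes through $t$, and $(u,t)$ is good in $D$. ∎

Thus at least two vertices occur as the source of a good pair. An undirected path with unit weights has exactly two.

Finally, we consider more general set functions. A *hyperarc* $(T,h)$ consists of a nonempty set $T$ of tails and a head $h\notin T$. The cut function $f$ of a weighted directed hypergraph assigns to $X$ the total weight of the hyperarcs with $T\cap X\ne\emptyset$ and $h\notin X$. This function is submodular. We define $\alpha$-pendent and $\alpha$-flat pairs of $f$ by (1) and (2), with $f$ in place of $d^+$.

**Corollary 13** *If every hyperarc has at most $r$ tails, then $f$ has a $\frac{2}{3r}$-pendent pair and a $\frac2{3r}$-flat pair. Neither constant can be raised above $1/r$. In particular, no positive constant works for all nonnegative submodular functions.*

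PROOF: We may assume $f(x)>0$ for all $x\in V$. Replace each hyperarc $(T,h)$ of weight $\omega$ with arcs $(t,h)$, $t\in T$, of weight $\omega/r$ each. The resulting digraph satisfies $d^+(X)\le f(X)$ and $d(x)=f(x)/r$, so Theorem 2 gives the two pairs.

For the second claim, let $|V|=r+1$, and take the hyperarcs $(V-y,y)$, $y\in V$, with unit weights. Then $f(x)=r$ for all $x$, whereas $f(V-v)=1$ for all $v$. ∎

## 5 Conclusion

Pendent pairs and flat pairs were known to exist in graphs and in symmetric submodular functions. We have shown that, in arc-weighted digraphs, both exist up to a factor of exactly $2/3$, and that they can still be found by removing vertices, without any flow computation. Our pairs are connected in one direction only, as Lemma 1(iii) requires. For this reason they do not directly give a contraction algorithm for minimum cuts in digraphs.

Two questions remain. The first is the exact constant in Corollary 13 for $r\ge2$.

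The second is the effect of global connectivity. For an integer $1\le\eta\le k$, put $c=\lceil(2k+\eta)/3\rceil$ in the construction of $D_k$, and change $w(r,a_i)$, $w(b_i,a_i)$ and $w(b_i,r)$ to $\eta$, $c-\eta$ and $k-c+\eta$, respectively. This gives an $\eta$-arc-connected multidigraph with minimum out-degree $k$ in which $\lambda(u,v)\le c$ for all pairs. Corollary 11 shows that the example is extremal for $\eta=1$. We do not know whether it is extremal for every $\eta$.

## Appendix

**Proof of Lemma 6**

If $L=0$, take $g=0$. Otherwise let $P_i=p_1+\dots+p_i$ and $Q_i=q_1+\dots+q_i$, where $P_0=Q_0=0$. For all $i$ and $j$, we have
$$(P_i-P_{j-1})+(Q_j-Q_{i-1})\le L. \tag{24}$$
For $i=j$, this is the assumption $p_i+q_i\le L$. For $i\ne j$, one of the two terms is nonpositive and the other is at most $L$.

Let $\sigma=\max_i(P_i-Q_{i-1})$, and define the intervals
$$I_i=[P_{i-1},P_i),\qquad J_j=[\sigma+Q_{j-1},\ \sigma+Q_j).$$
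The choice of $\sigma$ and (24) imply $J_j\subseteq[P_j,\ L+P_{j-1})$.

Now regard all these intervals modulo $L$, as arcs of a circle of length $L$. The arcs $I_i$ are pairwise disjoint, the arcs $J_j$ partition the circle, and $I_j\cap J_j=\emptyset$ for every $j$. Let $g(i,j)$ be the length of $I_i\cap J_j$. Then the diagonal is zero, row $i$ sums to $p_i$, and column $j$ sums to at most $q_j$. The endpoints cut the circle into $O(m)$ pieces, and so one sweep around it lists all nonzero entries in $O(m)$ time. ∎
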